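\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\smin}{\sigma_{\min}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Zone Approximations for Determinants of\\ Well-Conditioned Lattice Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
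\maketitle

\begin{abstract}
A zone product is a product of factors, each of which depends only on the
elements of a lattice matrix near one site. The powers of the determinant that
can be approximated by zone products are determined, for well-conditioned
complex nearest-neighbor matrices on a box in $\Z^d$. Nothing is assumed about
symmetry, principal minors or the arguments of the eigenvalues.

Let $k=\lceil d/2\rceil$. For matrices of order $n$ with singular values in
$[1/\kappa,1]$, the determinant equals, to relative error $\epsilon$, a zone
product of radius $O(\kappa\ln(n\kappa/\epsilon))$ times a $k!$-th root of
unity. The number $k!$ is optimal in every dimension. If $k!$ does not divide
$j$ then, for a suitable fixed block size and condition number and on large
cubes, no zone product approximates the $j$-th power of the determinant with
relative error below one, even if its radius is a small fixed fraction of the
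side. As an application, in every fixed dimension, for bounded block size and
condition number, and in exact arithmetic, there is a randomized algorithm that
approximates the determinant and its phase with nearly linear work and
polylogarithmic workspace.
\end{abstract}

\section{Introduction}\label{s_intro}
We determine how much of the determinant of a well-conditioned non-Hermitian
lattice matrix can be obtained by multiplying local contributions.

The question comes from lattice simulations of nuclear matter \cite{LeeI03},
which need a complex determinant together with its phase. Ipsen and Lee
\cite{IpsL11} cut the lattice into zones, split $M=M_D+M_{\mathrm{off}}$ into
couplings within and between zones, and approximate $\det(M)$ by
\begin{equation}\label{e_il}
\det(M_D)\exp\Big(\sum_{p=1}^m\frac{(-1)^{p-1}}{p}
\trace\big((M_D^{-1}M_{\mathrm{off}})^p\big)\Big).
\end{equation}
For fixed $m$ this is a product of factors that involve only a few adjacent
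zones. It converges as $m\to\infty$ if $M_D^{-1}M_{\mathrm{off}}$ has spectral
radius below one. Other local methods are restricted too. Sparse inverse
approximations \cite{Reu02} are designed for positive-definite matrices, decay
bounds for matrix functions \cite{BenR07} need a logarithm that is analytic
well around the spectrum, and methods applied to $M^*M$ \cite{HanMAS} give only
$|\det(M)|$. A long cyclic shift escapes all of them although it is unitary:
its proper principal submatrices are singular, and its eigenvalues surround the
origin. In general the phase is obtained from a factorization
\cite{LipRT79,Ost26}.

We assume only that $M$ is a well-conditioned nearest-neighbor matrix on a box
in $\Z^d$, and we allow arbitrary local factors. Then zones of logarithmic
radius give $\det(M)$ up to a root of unity whose order divides
$\lceil d/2\rceil!$, and this number cannot be reduced. Thus nothing is lost in
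dimensions 1 and 2, a sign is lost in dimensions 3 and 4, a sixth root of unity
in dimensions 5 and 6, and so on.

To construct the factors we replace $M$ by a matrix-valued function on
$\R^{2k}$, $k=\lceil d/2\rceil$, and replace the form
$\trace(\dd M\,M^{-1})$ behind (\ref{e_il}) by its analogue of degree $2k+1$.
Local deformations reduce the order of the function to $k$, where this form
vanishes. What remains is an element of a cyclic group of order $k!$. To prove
optimality we construct two lists of matrices that look the same in every zone,
but whose products of determinants differ, in the limit, by a primitive $k!$-th
root of unity.

Several ingredients come from mathematical physics. The functional $W$ in
\S\ref{s_w} is the Wess--Zumino amplitude \cite{Wit83}. Its connection with
finite homotopy groups is used in \cite{EliN84}, and it is known to occur in
fermion determinants for slowly varying fields \cite{AbaW00}; our matrices need
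not vary slowly. Coupling a matrix to the site coordinates in order to extract
topological information is the idea of the spectral localizer \cite{LorS17};
see also \cite[Appendix C]{Kit06}. Combinations in which all local phases cancel
are used to define the statistics of lattice excitations in
\cite{LevW03,KobLXHC}, and statistics of order three appear in \cite{Fen25}.
We know of no earlier factorization for all well-conditioned lattice matrices,
and of no determination of the obstruction to it.

\subsection*{Overview}
The two main theorems are stated in \S\ref{s_main}, along with an example in
three dimensions. The zone factors are constructed in \S\ref{s_upper}, and the
order of the root of unity is shown to be optimal in \S\ref{s_lower}. In
\S\ref{s_app} the root of unity is computed by repeated coarsening. For bounded
block size and condition number this gives the determinant in nearly linear
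time and polylogarithmic space, in exact arithmetic and with large constants.

\subsection*{Notation}
The dimension $d$ is fixed, $k\equiv\lceil d/2\rceil$, and $\Z^d$ is regarded
as a subset of $\R^{2k}$. Distances $|x-y|$ and Lipschitz constants refer to
the maximum norm on $\R^m$. A matrix $A$ has two-norm $\|A\|$, Frobenius norm
$\|A\|_F$, smallest singular value $\smin(A)$ and conjugate transpose $A^*$.
The group of non-singular complex matrices of order $N$ is $\GL_N$, and
$\imath=\sqrt{-1}$. The letter $C$ denotes constants that depend only on $d$.

\section{Zone Approximations}\label{s_main}
Let $\Lambda\subset\Z^d$ be a box with a corner at the origin. We denote by
$\cM(\Lambda,q,\kappa)$ the set of complex block matrices
$M=(M_{xx'})_{x,x'\in\Lambda}$, with blocks of order $q$, such that
$$M_{xx'}=0\quad\text{for }|x-x'|>1,\qquad \|M\|\leq 1,\qquad
\|M^{-1}\|\leq\kappa .$$
The order of $M$ is $n=q|\Lambda|$. Couplings of range $m$ are brought into
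this form by grouping $m^d$ sites into one. A periodic lattice of side $2L$ is
folded onto a box by $x_a\mapsto\min(x_a,2L-1-x_a)$, which multiplies $q$ by
$2^d$.

Let $M[x,r]$ be the principal submatrix for the sites within distance $r$ of
$x$. A \emph{zone product of radius $r$} is a function
$$F(M)=\prod_{x\in\Lambda}f_x(M[x,r]),$$
where the $f_x$ are arbitrary complex-valued functions. They may depend on $x$
and need not be continuous. The approximation (\ref{e_il}) with cubic zones of
side $b$ is a zone product of radius $(m+1)b$. Any quotient of products of
minors on sets of diameter at most $r$ is a zone product of radius $r$.

\begin{theorem}\label{t_upper}
For all $\Lambda$, $q$, $\kappa$ and $0<\epsilon\leq 1/2$ there is a zone
product $F$ of radius at most $C\kappa\ln(2n\kappa/\epsilon)$ with the
following property. For every $M\in\cM(\Lambda,q,\kappa)$ there is a number
$\zeta$ such that
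$$\frac{|\det(M)-\zeta F(M)|}{|\det(M)|}\leq\epsilon,\qquad \zeta^{k!}=1 .$$
\end{theorem}

The next theorem shows that the root of unity cannot be removed, and that its
order cannot be lowered, even with much larger zones.

\begin{theorem}\label{t_lower}
There are $q$, $\kappa$ and $\gamma>0$, depending only on $d$, with the
following property. Let $j$ be a positive integer that is not a multiple of
$k!$, and let $\Lambda$ be a cube whose side $L$ is sufficiently large in terms
of $d$ and $j$. Then for every zone product $F$ of radius at most $\gamma L$
there is $M\in\cM(\Lambda,q,\kappa)$ with
$$\frac{|\det(M)^j-F(M)|}{|\det(M)|^j}\geq 1 .$$
\end{theorem}

The proofs are in \S\ref{s_upper} and \S\ref{s_lower}. Together the theorems
identify the local powers of the determinant.

\begin{corollary}\label{c_iff}
For a positive integer $j$ and cubes $\Lambda\subset\Z^d$ of side
$L\to\infty$, the following are equivalent.
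\begin{enumerate}
\item $j$ is a multiple of $\lceil d/2\rceil!$.
\item For all fixed $q$, $\kappa$ and $\epsilon>0$, zone products of radius
$O(\ln L)$ approximate $\det(M)^j$ on $\cM(\Lambda,q,\kappa)$ with relative
error at most $\epsilon$.
\item For all fixed $q$ and $\kappa$, zone products of radius $o(L)$
approximate $\det(M)^j$ on $\cM(\Lambda,q,\kappa)$ with relative error below
one.
\end{enumerate}
\end{corollary}

\begin{proof}
If 1 holds, apply Theorem \ref{t_upper} with tolerance
$\min(\epsilon,1)/(2j)$ and take $F^j$. Clearly 2 implies 3, and 3 implies 1 by
Theorem \ref{t_lower}.
\end{proof}

The example below shows the loss of the sign in three dimensions by elementary
means. It is a lattice version of the obstruction in P\'olya's problem on
permanents of order three \cite{Pol13}, and is related to the exchange process
in \cite{LevW03}.

\begin{example}
Draw the complete bipartite graph on $a_1,a_2,a_3$ and $b_1,b_2,b_3$ in $\Z^3$,
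with lattice paths that meet only at their ends, and dilate the drawing by an
integer larger than $2r$. Direct the paths as $a_i\to b_i$, and $b_i\to a_l$
for $l\neq i$. A directed cycle defines a permutation matrix in
$\cM(\Lambda,1,1)$, which moves each site on the cycle to the next one and
fixes all other sites.

Let $M_1,M_2$ belong to the two cycles through all three paths $a_i\to b_i$,
let $M_3=I$, and let $M_4,M_5,M_6$ belong to the three cycles through exactly
two of these paths. The paths that meet a zone of radius $r$ have a common end.
At each $a_i$ and $b_i$, the two triples of matrices use the incident paths in
the same three ways. Hence every zone product of radius $r$ satisfies
$$F(M_1)F(M_2)F(M_3)=F(M_4)F(M_5)F(M_6).$$
A cycle of length $\ell$ has determinant $(-1)^{\ell-1}$. Both triples have the
same total length, but the first has two cycles and the second has three. Thus
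the two products of determinants have opposite signs. A relative error below
$1/2$ changes an argument by less than $\pi/6$. Therefore $F$ has relative
error at least $1/2$ on one of the six matrices.
\end{example}

\section{Construction of the Zone Factors}\label{s_upper}
We prove Theorem \ref{t_upper}. A quantity is called \emph{moderate} if it is
at most $(2q\kappa)^C$. All bounds and parameters below are chosen uniformly
for $M\in\cM(\Lambda,q,\kappa)$.

We use the standard Chebyshev approximation of the inverse \cite{DemMS84}. If
$\|A\|\leq a$ and $\|A^{-1}\|\leq b$, with $a,b\geq1>\delta>0$, then
\begin{equation}\label{e_cheb}
\|A^{-1}-p(A^*A)A^*\|\leq\delta
\end{equation}
for a polynomial $p$ of degree $O(ab\ln(2b/\delta))$ that depends only on $a$,
$b$ and $\delta$.

\subsection{A Determinant for Matrix Fields}\label{s_w}
On $\GL_N$ consider the differential form
$$\omega(g)\equiv c_k\trace\big((\dd g\,g^{-1})^{2k+1}\big),\qquad
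c_k\equiv\frac{k!}{(2k+1)!\,(2\pi\imath)^k}.$$
It is closed, and unchanged if $g$ is multiplied on either side by a constant
non-singular matrix. On block triangular matrices it is the sum of the forms of
the diagonal blocks. We need three classical facts.
\begin{itemize}
\item[(F1)] If $N>k$ then $\pi_{2k}(\GL_N)=0$, and the integral of $\omega$
over any map of the sphere $S^{2k+1}$ into $\GL_N$ lies in $2\pi\imath\Z$
\cite{Bot59,BotS78}.
\item[(F2)] The group $\pi_{2k}(\GL_k)$ is cyclic of order $k!$ \cite{Bot58}.
\item[(F3)] The antisymmetrized product of $2k$ matrices of order $k$ is zero
\cite{AmiL50}. Hence $\omega=0$ on $\GL_k$.
\end{itemize}

A \emph{field} of order $N$ is a Lipschitz map $g:\R^{2k}\to\GL_N$ that is
constant outside a bounded set. A \emph{homotopy} of fields is a Lipschitz map
$H:[0,1]\times\R^{2k}\to\GL_N$ such that $H(t,y)$ does not depend on $y$
outside a bounded set. Define
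$$W(g)\equiv\exp\int\omega(H),$$
where $H$ is any homotopy from a constant field to $g\oplus I$, with an
identity block of any order. By (F1) such a homotopy exists, and $W(g)$ does
not depend on it. For every homotopy $H$,
\begin{equation}\label{e_hom}
W(H(1,\cdot))=W(H(0,\cdot))\exp\int\omega(H).
\end{equation}
Constant factors do not change $W$. For a block triangular field, $W$ is the
product of its values on the diagonal blocks, because $\omega$ vanishes on the
homotopy that scales the off-diagonal block to zero.

\begin{lemma}\label{l_w}
\begin{enumerate}
\item If $g$ has order $k$ then $W(g)^{k!}=1$, and $W(g)$ depends only on the
class of $g$ in $\pi_{2k}(\GL_k)$.
\item Let $g,g'$ be fields of order $N$ with Lipschitz constant $\Gamma\geq1$,
both constant outside a box of volume $V$. If $\|g^{-1}\|\leq\Gamma$ and
$\|g-g'\|\leq\delta\leq1/(2\Gamma)$ everywhere, then $W(g')=W(g)e^{z}$ with
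$|z|\leq CNV\Gamma^{4k+1}\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F3) and (\ref{e_hom}), $W$ is constant on homotopy classes of fields of
order $k$. The sum of two classes is represented by two fields that equal $I$
outside disjoint cubes, placed side by side. By (F1) the homotopies that define
$W$ can be kept inside these cubes. Hence $W$ is a homomorphism from
$\pi_{2k}(\GL_k)$ to the non-zero complex numbers, and (F2) gives the first
claim. The second claim is (\ref{e_hom}) for $H=(1-t)g+tg'$.
\end{proof}

\subsection{From the Matrix to a Field}\label{s_field}
We express $\det(M)$ through $W(g)$ for a field $g$ of moderate order.

Clifford multiplication gives matrices $c(y)$ of order $2^{k-1}$, linear in
$y\in\R^{2k}$, such that $c(y)^*c(y)=\|y\|_2^2I$ and the restriction of $c$ to
the unit sphere generates the stable group $\pi_{2k-1}(\GL)$ \cite{AtiBS64}.
With $\lambda(y)\equiv\max(0,1-|y|)$ set
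\begin{equation}\label{e_p}
P(y)\equiv P_\infty+\frac{1}{\lambda^2+\|y\|_2^2}
\begin{pmatrix}\lambda^2I&\lambda c^*\\ \lambda c&-\lambda^2I\end{pmatrix},
\qquad P_\infty\equiv\begin{pmatrix}0&0\\0&I\end{pmatrix}.
\end{equation}
This is the orthogonal projector onto the range of
$\big(\begin{smallmatrix}\lambda I\\ c\end{smallmatrix}\big)$. It is Lipschitz,
and equals $P_\infty$ for $|y|\geq1$. Its range is the Bott bundle on $S^{2k}$,
with clutching function $c$, whose Chern character integrates to $\pm1$. We
orient $\R^{2k}$ so that
\begin{equation}\label{e_ch}
\frac{(-1)^k}{k!\,(2\pi\imath)^k}\int\trace\big(P(\dd P)^{2k}\big)=1 .
\end{equation}

\begin{lemma}\label{l_model}
Every non-singular matrix $M$ satisfies
$$W\big(I+(M-I)\otimes P\big)=\det(M)\,e^{\trace\psi(M)},\qquad
\psi(u)\equiv\binom{2k}{k}^{-1}\sum_{l=1}^k\frac{(-1)^l}{l}\binom{2k}{k+l}
(u^l-u^{-l}).$$
\end{lemma}

\begin{proof}
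Both sides are continuous in $M$, invariant under similarity, and
multiplicative for direct sums. Hence we may assume that $M$ is a scalar. Let
$u(t)\neq0$ be a path from $1$ to $M$, and $H\equiv uP+I-P$. Then
$$\dd H\,H^{-1}=\frac{\dd u}{u}P+\alpha,\qquad
\alpha\equiv(u-1)\,\dd P\,H^{-1}.$$
From $P\,\dd P=\dd P\,(I-P)$ follows $\alpha^2=(u-1)^2u^{-1}(\dd P)^2$.
Therefore
$$\omega(H)=(2k+1)c_k\,\frac{(u-1)^{2k}}{u^{k+1}}\,\dd u\wedge
\trace\big(P(\dd P)^{2k}\big).$$
With (\ref{e_ch}) and the binomial theorem,
$$\int\omega(H)=(-1)^k\binom{2k}{k}^{-1}\int_1^M\frac{(u-1)^{2k}}{u^{k+1}}\,\dd u
=\ln(M)+\psi(M)$$
for a branch of the logarithm.
\end{proof}

Next we move the copy of $P$ that belongs to site $x$ from the origin to $x$.
For an integer $R\geq1$ and $0\leq s\leq1$ define
$$\bM\equiv M\otimes I_{2^k},\qquad
\bP(s,y)\equiv\bigoplus_{x\in\Lambda}I_q\otimes P\Big(\frac{y-sx}{R}\Big),
\qquad T(s,y)\equiv I+\bP(s,y)(\bM-I).$$
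The commutator $\bP\bM-\bM\bP$ has at most $3^d$ non-zero blocks in each block
row and column, each of norm at most $C/R$. Choose $R\leq C\kappa$ so that its
norm $\eta$ is at most $1/(8\kappa)$. The matrix $T$ is within $\eta$ of
$\bP\bM\bP+I-\bP$, whose singular values are at least $1/\kappa-\eta$. Thus
$\smin(T)\geq3/(4\kappa)$ and $\|T\|\leq2$. Below we use only
\begin{equation}\label{e_t}
\|T\|\leq3,\qquad\|T^{-1}\|\leq2\kappa .
\end{equation}
The field $T(0,\cdot)$ is a dilation of the one in Lemma \ref{l_model}. Hence
(\ref{e_hom}) gives
\begin{equation}\label{e_det}
\det(M)=W(T(1,\cdot))\exp\Big(-\trace\psi(M)-\int\omega(T)\Big).
\end{equation}
The order of $T(1,\cdot)$ is $2^kn$, but near a point $y$ only the rows close
to $y$ vary. This allows distant sites to share coordinates.

\begin{lemma}\label{l_fold}
There is a field $g$ of order $N=2^kq(2R+4)^d$ with $W(g)=W(T(1,\cdot))$. The
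norms of $g$ and $g^{-1}$ and the Lipschitz constant of $g$ are moderate, and
$g(y)=I$ if $\dist(y,\Lambda)\geq R$. The matrix $g(y)$ depends only on the
blocks of $M$ and $M^{-1}$ for the sites within distance $R+2$ of $y$.
\end{lemma}

\begin{proof}
Let $T_\infty$ be the value of $T$ for large $y$. Then
$g_1(y)\equiv T(1,y)T_\infty^{-1}=I+D(y)K$, where
$$D(y)\equiv\bP(1,y)-I\otimes P_\infty,\qquad
K\equiv(M-I)\otimes(I-P_\infty)+(I-M^{-1})\otimes P_\infty .$$
The matrix $D(y)$ is block diagonal, and vanishes at the sites with
$|x-y|\geq R$. Let $\chi(y)$ be the diagonal matrix that multiplies the
coordinates at site $x$ by $\min(1,\max(0,R+2-|x-y|))$. Let $\Phi$ be the
$N\times2^kn$ matrix that maps the $i$-th unit vector at site $x$ to the $i$-th
unit vector at the residue class of $x$ modulo $2R+4$. Define
\begin{equation}\label{e_g}
g(y)\equiv I_N+\Phi B(y),\qquad B(y)\equiv D(y)K\chi(y)\Phi^* .
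\end{equation}
The sites with $|x-y|<R+2$ lie in different residue classes. So, after
symmetric permutations, $g(y)$ and $g_1(y)$ both have the form
$\big(\begin{smallmatrix}X&*\\0&I\end{smallmatrix}\big)$, with the same block
$X$ for the sites with $|x-y|\leq R+1$. Since $\|X^{-1}\|\leq\|g_1^{-1}\|$ and
$\|K\|\leq C\kappa$, the norm bounds follow from (\ref{e_t}). Near a given $y$,
at most $2^d$ sites from each residue class are involved in (\ref{e_g}), which
gives the Lipschitz bound.

Consider $H(t,y)\equiv I+DK\big((1-t)I+t\chi\Phi^*\Phi\big)$. Fix $y_0$, let
$|y-y_0|<1/2$, and let $U$ be the set of coordinates at the sites with
$|x-y_0|<R+1/2$. The rows of $D(y)$ outside $U$ vanish, and
$\chi(y)\Phi^*\Phi$ fixes the unit vectors in $U$. Thus near $y_0$ the matrix
$H$ is block triangular, with diagonal blocks that do not depend on $t$. It
follows that $H$ is non-singular and $\omega(H)=0$, so that
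$W(g_1)=W(I+B\Phi)$. Finally $W(I+B\Phi)=W(g)$, because $\Phi$ is constant and
$$\begin{pmatrix}I&0\\ \Phi&I\end{pmatrix}
\begin{pmatrix}I+B\Phi&B\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\-\Phi&I\end{pmatrix}=
\begin{pmatrix}I&B\\0&I+\Phi B\end{pmatrix}.$$
\end{proof}

\subsection{Reduction to Order $k$}\label{s_red}
We deform the last $N-k$ columns of the field into columns of the identity.
The rank deficient $N\times(N-k)$ matrices have real codimension $2k+2$, while
a homotopy has only $2k+1$ parameters. A perturbation therefore preserves full
rank. To make it local and quantitative we perturb one color class of cells at
a time, a device due to Donaldson \cite{Don96}.

\begin{lemma}\label{l_red}
Let $g$ be a field of order $N>k$ with $g(y)=I$ for $\dist(y,\Lambda)\geq R$.
Let $\Gamma$ be a moderate bound for $N$, the norms of $g$ and $g^{-1}$, and
the Lipschitz constant of $g$. Then there is a homotopy $H$ from $g$ to
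$h\oplus I$, where $h$ has order $k$, such that
\begin{enumerate}
\item the norms of $H$ and $H^{-1}$ and the Lipschitz constant of $H$ are
moderate;
\item $H(t,y)=I$ for $\dist(y,\Lambda)\geq R+1$;
\item $H(t,y)$ depends on $g$ only through its values within distance $C$ of
$y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $I_N=(J'\ \ J)$, where $J'$ has $k$ columns.

\emph{The last $N-k$ columns.}
Set $A_0(t,y)\equiv((1-t)g(y)+tI)J$, $\tau\equiv1/(4\Gamma^2)$ and
$\alpha_0\equiv1/(2\Gamma)$. Then $\smin(A_0)\geq\alpha_0$ outside the cells
$$Q_v\equiv\{(t,y):\tau\leq t\leq1-\tau,\ |y-v|\leq1/2\},\qquad
v\in\Z^{2k},\quad\dist(v,\Lambda)\leq R .$$
The function
$$\varphi_v(t,y)\equiv\min\big(1,t/\tau,(1-t)/\tau\big)\,
\min\big(1,\max(0,2-2|y-v|)\big)$$
equals one on $Q_v$. Color $v$ by its residue modulo 2, and number the colors
$l=1,\dots,4^k$. At each point at most one $\varphi_v$ of a given color is
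non-zero. Define
$$A_l\equiv A_{l-1}+\eta_l\sum_{v\text{ of color }l}\varphi_vZ_v,\qquad
\eta_l\equiv\frac{\alpha_{l-1}}{4N},$$
with matrices $\|Z_v\|_F<2N$ and numbers $0<\alpha_l\leq\alpha_{l-1}/2$ still
to be chosen. Then $\|A_l-A_{l-1}\|\leq\alpha_{l-1}/2$, and every $A_l$ has
Lipschitz constant at most $6\Gamma$.

For $v$ of color $l$ take a grid of at most $(6\Gamma/\alpha_l)^{2k+1}$ points
in $Q_v$ that comes within $\alpha_l/(6\Gamma)$ of every point of $Q_v$. We say
that $Z$ \emph{passes at $v$} if $\|Z\|_F<2N$ and
$\smin(A_{l-1}+\eta_lZ)>2\alpha_l$ at all grid points. If $Z_v$ passes then
$\smin(A_l)\geq\alpha_l$ on $Q_v$.

Let $Z$ have independent standard complex Gaussian elements. By Markov's
inequality, $\|Z\|_F\geq2N$ has probability at most $1/4$. If
$\smin(A_{l-1}+\eta_lZ)\leq2\alpha_l$ at some point, then some column is within
$2\sqrt N\alpha_l$ of the span of the other $N-k-1$ columns. The orthogonal
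complement of this span has dimension at least $k+1$. Condition on the other
columns, and bound the Gaussian density by its maximum. This shows that failure
at some grid point has probability at most
$$\Big(\frac{6\Gamma}{\alpha_l}\Big)^{2k+1}
N\Big(\frac{2\sqrt N\alpha_l}{\eta_l}\Big)^{2k+2}.$$
The bound is proportional to $\alpha_l$. So we can choose $\alpha_l$, with
$1/\alpha_l$ moderate, to make it at most $1/4$. Then $Z$ passes with
probability at least $1/2$.

The matrices that pass form a non-empty open set. Let $Z_v$ be the first one
that passes in a fixed dense sequence. It depends only on $g$ over $Q_v$, and
on the matrices $Z_{v'}$ of adjacent cells of earlier colors. Hence it depends
only on $g$ within distance $4^k$ of $v$. By induction,
$\smin(A_l)\geq\alpha_l$ outside the cells of later colors. Thus
$A\equiv A_{4^k}$ has full rank everywhere, with $1/\smin(A)$ moderate. Moreover
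$A(0,y)=g(y)J$ and $A(1,y)=J$.

\emph{The first $k$ columns.}
The projector $\Pi\equiv I-A(A^*A)^{-1}A^*$ has a moderate Lipschitz bound
$\Gamma'\geq1$. Let $m\equiv\lceil2\Gamma'^2\rceil$, $t_i\equiv i/m$, and
$$B(t,y)\equiv\Pi(t,y)\Pi(t_i,y)\cdots\Pi(t_0,y)\,g(y)J',\qquad
t_i\leq t\leq t_{i+1}.$$
This is continuous. It has a moderate Lipschitz constant because the projectors
have norm one. For $w$ in the range of $\Pi(t_i,y)$ and
$t_i\leq t\leq t_{i+1}$,
$$\|\Pi(t,y)w\|^2=\|w\|^2-\|(\Pi(t_i,y)-\Pi(t,y))w\|^2
\geq(1-\Gamma'^2/m^2)\|w\|^2 .$$
Also $\smin(B(0,y))\geq1/\Gamma$, because $B(0,y)w=g(y)(J'w+Jw')$ for some
$w'$. Hence $\smin(B)\geq1/(2\Gamma)$ everywhere. The columns of $B$ are
orthogonal to those of $A$, so the square matrix $(B\ \ A)$ has a moderate
inverse. At $t=1$ we have $\Pi=J'J'^*$, and therefore $(B\ \ A)=h\oplus I$.

At $t=0$ we have
$(B\ \ A)=g\big(\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\big)$ with
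$X=-(A^*A)^{-1}A^*gJ'$. Let $H$ consist of the homotopy
$g\big(\begin{smallmatrix}I&0\\tX&I\end{smallmatrix}\big)$ followed by
$(B\ \ A)$. If $\dist(y,\Lambda)\geq R+1$ then $A=J$, $B=J'$ and $X=0$.
\end{proof}

\subsection{Proof of Theorem \ref{t_upper}}\label{s_proof}
Let $\delta\equiv\epsilon(2n\kappa)^{-C_0}$, where $C_0$ is a large constant.
In (\ref{e_g}) replace $M^{-1}$ by its approximation (\ref{e_cheb}), and call
the resulting field $\tilde g$. It still has moderate bounds, and $\tilde g(y)$
depends only on the blocks of $M$ within distance
$C\kappa\ln(2\kappa/\delta)$ of $y$. By Lemma \ref{l_w},
$W(\tilde g)=W(g)e^z$ with $|z|\leq(2n\kappa)^C\delta$.

Apply Lemma \ref{l_red} to $\tilde g$, and set $\zeta\equiv W(h)$. Then
$\zeta^{k!}=1$ by Lemma \ref{l_w}. From (\ref{e_hom}) and (\ref{e_det}) follows
\begin{equation}\label{e_final}
\det(M)=\zeta\exp\Big(-\trace\psi(M)-\int\omega(T)-\int\omega(H)-z\Big).
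\end{equation}
We distribute the first three terms in the exponent among the sites.

In $\psi(M)$ replace $M^{-1}$ by (\ref{e_cheb}), and assign to $x$ the trace of
the diagonal block at $x$.

Let $E_x$ be the coordinate projector for site $x$. Then
$$\int\omega(T)=\sum_{x\in\Lambda}c_k\int\trace\big(E_x(\dd T\,T^{-1})^{2k+1}\big),$$
and $E_x\,\dd T$ vanishes unless $|y-sx|\leq R$. Replace $T^{-1}$ by
(\ref{e_cheb}), and assign to $x$ its term in the sum. The matrices $T$ and
$\dd T$ couple only neighboring sites. So by (\ref{e_t}) this term involves
only the blocks of $M$ within distance $C\kappa\ln(2\kappa/\delta)$ of $x$. The
first derivatives of $T$ are bounded by $Cn$.

Split $\int\omega(H)$ into integrals over $[0,1]$ times a unit lattice cube,
and assign each to a site nearest to the cube. Only the cubes within distance
$R+1$ of $\Lambda$ contribute.

Let $a_x$ be the sum of the quantities assigned to $x$, and
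$f_x\equiv e^{-a_x}$. Then $f_x$ is a function of $M[x,r]$ with
$r\leq C\kappa\ln(2\kappa/\delta)$. The replacements, together with $z$, change
the exponent in (\ref{e_final}) by at most $(2n\kappa)^C\delta$, where $C$ does
not depend on $C_0$. For large $C_0$ this is at most $\epsilon/2$, and the
theorem follows. \qed

\section{The Order of the Root of Unity}\label{s_lower}
We prove Theorem \ref{t_lower}. Until \S\ref{s_proof2} we assume $d=2k-1$. The
proof uses standard facts about topological $K$-theory \cite{Ati67}, which are
stated where they are needed.

\subsection{Slowly Varying Matrices}
Let $\T\equiv\R/\Z$. Let $\cS$ be the space of matrix trigonometric polynomials
$a(\xi)=\sum_{|\nu|\leq m}a_\nu e^{2\pi\imath\nu\cdot\xi}$ of a given order and
degree that are non-singular for all $\xi\in\T^d$. The order and the degree are
increased when necessary. A \emph{symbol} is a continuous map
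$x\mapsto a(x,\cdot)$ from $\T^d$ to $\cS$. On the periodic lattice
$(\Z/L\Z)^d$, let $\Op_L(a)$ be the matrix with the block $a_\nu(x/L)$ in
position $(x,x-\nu)$. We use the same notation if $a$ is not invertible.

For a compact family of symbols, $\Op_L(a)$ and its inverse are uniformly
bounded for all large $L$. To see this, note that
$\|\Op_L(a)\|\leq\sum_\nu\max_x\|a_\nu(x)\|$. The Fourier coefficients of
$a^{-1}$ decay exponentially, so a sufficiently long partial sum $b$ satisfies
$\|\Op_L(ab)-I\|\leq1/4$. By uniform continuity,
$\|\Op_L(a)\Op_L(b)-\Op_L(ab)\|\to0$.

A loop of symbols $a_t$, $t\in\T$, is a non-singular matrix function on
$\T^{2d+1}$, and defines a class in $K^1(\T^{2d+1})$. Let $w_L(a)$ be the
winding number of $t\mapsto\det(\Op_L(a_t))$. Continuous matrix functions and
homotopies can be approximated by ones that are trigonometric polynomials in
$\xi$. Hence loops in the same class have the same $w_L$ for all large $L$.
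Moreover $w_L$ is additive for direct sums, and so it is additive in the class.

The \emph{top class} of a torus is the pullback of a generator of the reduced
$K$-theory of the sphere of the same dimension, under a map of degree one. A
product of top classes of tori is a top class of their product. The next lemma
is a special case of the lattice index theorem, cf.\ \cite{Yam21}. We include a
proof, based on the charge pump of Thouless \cite{Tho83}.

\begin{lemma}\label{l_index}
On a top class of $\T^{2d+1}$, either $w_L=1$ for all large $L$, or $w_L=-1$
for all large $L$.
\end{lemma}

\begin{proof}
On $\T^2$ let $p(x,\xi)$ be the orthogonal projector onto
$$(\cos\pi x,\ \sin\pi x)^T\quad\text{for }0\leq x\leq\tfrac12,\qquad
(e^{2\pi\imath\xi}\cos\pi x,\ \sin\pi x)^T\quad\text{for }\tfrac12\leq x\leq1 .$$
Its range is a line bundle whose clutching function winds once, so $[p]-1$ is a
top class of $\T^2$. Let $e_i,e_i'$ be the two unit vectors at site $i$. The
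matrix $\Op_L(p)$ is within $O(1/L)$ of the orthogonal projector onto the $L-1$
orthonormal vectors
$$\cos\tfrac{\pi i}{L}\,e_i+\sin\tfrac{\pi i}{L}\,e'_i\quad(0\leq i\leq L/2),
\qquad
\cos\tfrac{\pi i}{L}\,e_{i+1}+\sin\tfrac{\pi i}{L}\,e'_i\quad(L/2<i\leq L-2).$$
For $S\subset\{1,\dots,d\}$ let $p_S\equiv\bigotimes_{a\in S}p(x_a,\xi_a)$.
Then $\Op_L(p_S)$ is within $O(1/L)$ of an orthogonal projector of rank
$(L-1)^{|S|}L^{d-|S|}$. This rank is the value of $w_L$ on the loop
$I+(e^{2\pi\imath t}-1)p_S$. On the top class
$$[e^{2\pi\imath t}]\prod_{a=1}^d\big([p(x_a,\xi_a)]-1\big)
=\sum_S(-1)^{d-|S|}\big[I+(e^{2\pi\imath t}-1)p_S\big]$$
we obtain $w_L=((L-1)-L)^d=(-1)^d$.
\end{proof}

\subsection{Lists That Cancel in Every Zone}
Let $\Delta$ be the simplex with vertices $v_0,\dots,v_{2k}$. Its boundary is a
sphere of dimension $d$. Choose a map $\T^d\to\partial\Delta$ of degree one
that equals $v_0$ outside $[1/8,3/8]^d$. Replace each barycentric coordinate
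$t_a$ of its values by $\max(0,t_a-1/(4k+2))$, and normalize. The resulting map
$\rho$ has the same two properties, and maps a neighborhood of every point into
one facet. By compactness there is $\gamma_0>0$ such that
\begin{equation}\label{e_facet}
\rho\text{ maps every set of diameter at most $\gamma_0$ into one facet of }\Delta .
\end{equation}

For a singular simplex $\sigma$, let $\partial_a\sigma$ be its restriction to
the facet opposite $v_a$. An integer combination $z=\sum_in_i\sigma_i$ of
singular $2k$-simplices is a \emph{normalized cycle} if $\partial_az=0$ for
each $a$ separately. The normalization theorem \cite[Theorem 8.3.8]{Wei94} says
the following. Every homology class contains a normalized cycle. A normalized
cycle that is homologous to zero equals $\partial_{2k+1}b$ for a $(2k+1)$-chain
$b$ with $\partial_0b=\dots=\partial_{2k}b=0$.

For $\sigma:\Delta\to\cS$ and large $L$, let $\theta_L(\sigma)$ be the
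increment of a continuous logarithm of
$$\det\big(\Op_L(\sigma\circ\rho_t)\big),\qquad
\rho_t\equiv(1-t)v_0+t\rho,\qquad 0\leq t\leq1 .$$
Extend $\theta_L$ linearly to chains. For a normalized cycle the determinants
at $t=0$ cancel, because $v_0$ lies in a facet. Hence
\begin{equation}\label{e_theta}
e^{\theta_L(z)}=\prod_i\det\big(\Op_L(\sigma_i\circ\rho)\big)^{n_i}.
\end{equation}

\begin{lemma}\label{l_homol}
If a normalized cycle $z$ is homologous to zero in $\cS$, then
$\theta_L(z)\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Write $z=\partial_{2k+1}b$ with $b=\sum_im_i\tau_i$ as above. Define
$\tau_{i,s}(u)\equiv\tau_i((1-s)u+sv_{2k+1})$ for $u\in\Delta$ and
$0\leq s\leq1$. Then $z=\sum_im_i\tau_{i,0}$, and $\theta_L(\tau_{i,1})=0$
because $\tau_{i,1}$ is constant.

The function $\det(\Op_L(\tau_{i,s}\circ\rho_t))$ has a continuous logarithm on
the square $0\leq s,t\leq1$. Its increment along the side $t=0$ depends only on
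$\partial_1\tau_i$, so these increments cancel in the sum with weights $m_i$.
Thus $-\theta_L(z)$ is the weighted sum of the increments along the side $t=1$,
where the matrices are $M_i(s)\equiv\Op_L(\tau_{i,s}\circ\rho)$.

Divide $[0,1]$, independently of $L$, into intervals $[s,s']$ so short that
$X_i\equiv M_i(s)^{-1}(M_i(s'')-M_i(s))$ has norm at most $1/4$ for all
$s''\in[s,s']$. The increment over such an interval is
$\sum_{p\geq1}(-1)^{p-1}\trace(X_i^p)/p$ with $s''=s'$. Truncate the series
after $\lfloor L^{1/3}\rfloor$ terms, and replace $M_i(s)^{-1}$ by
(\ref{e_cheb}) with one polynomial of degree $O(L^{1/3})$ for all $i$. The
error is at most a constant times $L^de^{-cL^{1/3}}$ for some $c>0$.

Each diagonal element of the resulting matrix depends only on the rows of
$M_i(s)$ and $M_i(s')$ within distance $O(L^{2/3})$. By (\ref{e_facet}), for
large $L$ it is a function of a single face $\partial_a\tau_i$, where
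$a\leq2k$ does not depend on $i$. Since $\partial_ab=0$, the weighted sum of
these elements is zero.
\end{proof}

The factorial now appears as the $k$-th difference of the function $m^k$.

\begin{lemma}\label{l_cp}
There is a normalized cycle $z$ in $\cS$, all of whose simplices have all their
vertices at one point, such that $\theta_L(z)$ converges to $2\pi\imath/k!$ or
to $-2\pi\imath/k!$.
\end{lemma}

\begin{proof}
Since $d$ is odd, a top class of $\T^d$ lies in $K^1(\T^d)$. Let $G$ be a
matrix trigonometric polynomial that represents it. Let $E$ be a vector bundle
over a compact manifold $Y$, given as the range of a continuous projector $P_E$,
and define
$$A_E:Y\to\cS,\qquad A_E\equiv G\otimes P_E+I\otimes(I-P_E).$$
For $u\in H_{2k}(Y)$ choose a normalized cycle $z$ in $u$. Let $\Theta(E,u)$ be
the sequence $\theta_L(A_E\circ z)$, modulo sequences that tend to zero. By
Lemma \ref{l_homol} it does not depend on $z$. Nor does it depend on $P_E$,
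because projectors with isomorphic ranges are homotopic after padding with
zeros, and padding only adds identity blocks to $A_E$. Clearly $\Theta$ is
additive in $E$ and in $u$. Thus it extends to $K^0(Y)\times H_{2k}(Y)$, and it
satisfies $\Theta(\phi^*E,u)=\Theta(E,\phi_*u)$ for continuous maps $\phi$.

First let $Y=S^{2k}$, and let $\beta$ generate its reduced $K$-theory. The
fundamental class is represented by a simplex $\sigma$ that collapses
$\partial\Delta$ to a point, minus the constant simplex. The map
$\phi(t,x)\equiv\sigma(\rho_t(x))$ from $\T^{d+1}$ to $S^{2k}$ has degree
$\pm1$. For every bundle $E$ we have
$\theta_L(A_E\circ\sigma)=2\pi\imath\,w_L(A_E\circ\phi)$, and the loop
$A_E\circ\phi$ has the class $[G]\cdot\phi^*[E]$. Since $[G]\cdot\phi^*\beta$
is a top class, Lemma \ref{l_index} gives
$\Theta(\beta,[S^{2k}])=\pm2\pi\imath$.

Now let $Y$ be the complex projective space $\CP^k$, with fundamental class $u$
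and tautological line bundle $\cL$. The class $(\cL-1)^k$ is the pullback of
$\pm\beta$ under the map $\CP^k\to S^{2k}$ of degree one that collapses
$\CP^{k-1}$. For $m\geq1$, raising the homogeneous coordinates to the power $m$
is a map of degree $m^k$ that pulls $\cL$ back to $\cL^m$. For $m=0$ a constant
map does the same. Hence $\Theta(\cL^m,u)=m^k\,\Theta(\cL,u)$, and
$$\pm2\pi\imath=\Theta\big((\cL-1)^k,u\big)
=\sum_{m=0}^k(-1)^{k-m}\binom km m^k\,\Theta(\cL,u)=k!\,\Theta(\cL,u).$$
The homology of a path connected space can be computed from the simplices with
all vertices at a base point \cite{Eil44}. Apply the normalization theorem to
these simplices to represent $u$, and take the image under $A_\cL$.
\end{proof}

\subsection{Proof of Theorem \ref{t_lower}}\label{s_proof2}
Let $z=\sum_in_i\sigma_i$ be the cycle in Lemma \ref{l_cp}, and let $m$ be the
degree of its trigonometric polynomials. Note that $\sum_in_i=0$, because
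$\partial_0z=0$. Form the matrices $\Op_{2m\ell}(\sigma_i\circ\rho)$. Group and
fold their sites as in \S\ref{s_main}, and multiply them by a common constant.
For large $\ell$ we obtain matrices $M_i\in\cM(\Lambda_0,q,\kappa)$ on a cube
$\Lambda_0\subset\Z^{2k-1}$ of side $\ell$, where $q$ and $\kappa$ depend only
on $k$. By (\ref{e_theta}),
\begin{equation}\label{e_limit}
\prod_i\det(M_i)^{n_i}\to e^{\pm2\pi\imath/k!}\qquad(\ell\to\infty).
\end{equation}
The symbols $\sigma_i\circ\rho$ all agree outside $[1/8,3/8]^{2k-1}$, and
folding is one-to-one on this cube. So by (\ref{e_facet}) there is
$0<\gamma_1<1$ such that the submatrix of $M_i$ on any set of diameter at most
$\gamma_1\ell$ is a function of one face $\partial_a\sigma_i$, where $a$
depends only on the set.

Now let $d$ be $2k-1$ or $2k$. Put $\eta\equiv\pi/(k!\sum_i|n_i|)$, fix an
integer $p>\pi/\eta$, and let $\ell\equiv\lfloor L/(2p)\rfloor$. Place $p$
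copies of $\Lambda_0$ in $\Lambda$, at mutual distances larger than $\ell$.
Consider the direct sums $M$ that consist of some $M_i$ on each copy and of the
identity elsewhere. They belong to $\cM(\Lambda,q,\kappa)$. Let
$\gamma\equiv\gamma_1/(8p)$. Then for large $L$ every zone of radius at most
$\gamma L$ has diameter at most $\gamma_1\ell$, and meets at most one copy.

Suppose that $F$ has relative error below one on all these matrices. Then
$F(M)/\det(M)^j$ is non-zero and has an argument
$\vartheta(M)\in(-\pi/2,\pi/2)$. Fix the matrices on all copies but one, and
let $M^{(i)}$ have $M_i$ on the remaining copy. Since $\partial_az=0$ for all
$a$, each factor of $F$ cancels in
$$\prod_iF(M^{(i)})^{n_i}=1 .$$
Because $k!$ does not divide $j$, (\ref{e_limit}) implies
$|\sum_in_i\vartheta(M^{(i)})|\geq\pi/k!$ for large $L$. With $\sum_in_i=0$
this gives two indices with
$\vartheta(M^{(i')})-\vartheta(M^{(i)})\geq\eta$.

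No zone meets two copies, so modulo $2\pi$ this difference does not depend on
the matrices on the other copies. It lies in $(-\pi,\pi)$, so it does not
depend on them at all. Make such a replacement on each of the $p$ copies in
turn. Then $\vartheta$ increases by at least $p\eta>\pi$, a contradiction. \qed

\section{Application to the Computation of Determinants}\label{s_app}
For $d\geq3$ the root of unity in Theorem \ref{t_upper} is not a zone product.
Nevertheless it can be computed at about the same cost as the zone factors. We
count arithmetic operations, comparisons, square roots and Gaussian samples at
unit cost, in exact arithmetic. The matrix is held in read-only memory.

\begin{theorem}\label{t_alg}
For every fixed $d$ there is a randomized algorithm that, given $\kappa$,
$M\in\cM(\Lambda,q,\kappa)$ and $0<\epsilon\leq1/2$, returns a complex number
$a$ with
$$|\det(M)-e^a|\leq\epsilon\,|\det(M)| .$$
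The output is always correct. With $\mu\equiv2q\kappa\ln(2n/\epsilon)$, the
expected number of operations is at most $n\mu^C$, and the workspace is at most
$\mu^C$ numbers.
\end{theorem}

We first show how to find the root of unity.

\begin{lemma}\label{l_table}
Let $h$ be a field of order $k$ that equals $I$ outside a box with integer
corners and volume $V$. Let the norms of $h$ and $h^{-1}$ and the Lipschitz
constant of $h$ be at most $\Gamma\geq2$. Then $W(h)$ can be found with
$V\Gamma^C\ln(2V)$ operations and evaluations of $h$, and with a workspace of
$C\ln(V\Gamma)$ numbers besides that for one evaluation.
\end{lemma}

\begin{proof}
For a simply connected finite complex $Y$, the inverse limit of the groups
$\pi_i(Q)$, over all maps from $Y$ to spaces $Q$ with finite homotopy groups,
is the profinite completion of $\pi_i(Y)$ \cite[\S3]{Sul74}. Take
$Y=\mathrm{SU}(k)$, which is a retract of $\GL_k$ with the same group
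$\pi_{2k}$. This group is finite by (F2). Hence a finite product of such spaces
gives one connected space $Q$ with finite homotopy groups, and a map
$\GL_k\to Q$ that is injective on $\pi_{2k}$. Let $*$ be the image of $I$. By
Lemma \ref{l_w} it suffices to find the class of $h$ in $\pi_{2k}(Q)$.

Replace $h$ by its unitary Gram--Schmidt factor. Choose a mesh of width
$\Gamma^{-C}$ on whose cubes this factor varies by at most $1/4$. Round its
values at the mesh points to nearest points in a fixed finite $1/4$-net of the
unitary group that contains $I$, and interpolate multilinearly. The result is
within $1/2$ of the unitary factor, so its class is unchanged. Each mesh cube
now carries a map into $Q$ from a finite list that depends only on $k$.

We enlarge this list to finite sets $\mathcal T_i$ of maps $[0,1]^i\to Q$,
$0\leq i\leq2k$, called \emph{tiles}. The set $\mathcal T_i$ contains the
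constant map $*$ and all $i$-dimensional faces of the maps in the list. For
$i\geq1$, and for each map on the boundary of $[0,1]^i$ with facets in
$\mathcal T_{i-1}$, it also contains one extension to the cube from each
homotopy class relative to the boundary. The sets are finite because the groups
$\pi_i(Q)$ are finite.

An \emph{$i$-block} is a continuous map $[0,1]^i\to Q$ that consists of $2^i$
tiles of half the size. By induction on $i$, choose for each $i$-block a
homotopy to a single tile, as follows. During the time interval $[0,i-1]$
extend to the cube the homotopies already chosen for its faces. Then all facets
are tiles. During $[i-1,i]$ deform the map to a tile, keeping its boundary
fixed. For $i=0$, and for the constant block $*$, take the constant homotopy.
The homotopies of adjacent blocks agree on common faces. So replacing every
block by its tile doubles the mesh width and preserves the class in
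$\pi_{2k}(Q)$.

The replacements form a finite table that depends only on $k$. Embed the mesh
in a cube whose side is a power of two, and compute the tile of this cube by
depth-first recursion. Subcubes outside the box receive the tile $*$ without
further work. The final tile is constant on its boundary, and a second finite
table gives $W(h)$. The recursion has depth at most $C\ln(V\Gamma)$, and visits
at most $V\Gamma^C$ cubes on each level.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_alg}]
We make three changes in the construction of \S\ref{s_upper}.

First, the scalar $u=\lambda^2+\|y\|_2^2$ in (\ref{e_p}) lies in $[1/2,b]$ for
$|y|\leq1$, where $b\equiv2k+1$. Replace $1/u$ by the first $O(\ln(1/\delta))$
terms of $b^{-1}\sum_i(1-u/b)^i$. This changes $P$ by at most $\delta$. It
keeps the Lipschitz constant bounded, and keeps $P=P_\infty$ for $|y|\geq1$.
Therefore (\ref{e_t}) and Lemma \ref{l_fold} remain valid. By Lemma \ref{l_w},
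(\ref{e_det}) acquires an error of at most $(2n\kappa)^C\delta$ in the
exponent.

Second, replace the dense sequence in Lemma \ref{l_red} by one list of
$\lceil\log_2(2V_0)\rceil$ independent Gaussian matrices for each color, where
$V_0$ is the number of cells. All cells of one color use the same list. Given
the earlier lists, a cell finds no matrix that passes with probability at most
$1/(2V_0)$. So with probability at least $1/2$ all cells succeed. The test is a
Cholesky factorization at each grid point, so a failure is detected, and then
the algorithm restarts. Only the lists are stored. A matrix $Z_v$ is recomputed
when needed, from at most $C$ nearby cells. Thus one value of $H$ costs $\mu^C$
operations.

Third, replace $H$ by its multilinear interpolant $\hat H$ on a mesh in $(t,y)$
so fine that $\|\hat H-H\|\,\|H^{-1}\|\leq1/2$. A moderate number of mesh
points per unit length suffices. Precede $\hat H$ by the linear homotopy from
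$\tilde g$ to $\hat H(0,\cdot)$. The combined homotopy ends at
$\hat h\oplus I$, where $\hat h$ interpolates $h$, and (\ref{e_final}) holds
for it with $\zeta=W(\hat h)$. In its integral replace the inverse by
(\ref{e_cheb}). This adds another error of at most $(2n\kappa)^C\delta$.

Now each $a_x$ consists of a trace of local matrix products, and of at most
$\mu^C$ integrals over polytopes in $\R^{2k+1}$. Each integrand is formed from
matrices of order at most $\mu^C$. It is a polynomial of degree at most $\mu^C$
on every cell of an arrangement of at most $\mu^C$ hyperplanes. In fixed
dimension the arrangement can be triangulated, and the polynomials expanded and
integrated exactly over the simplices, with $\mu^C$ operations. We accumulate
$\sum_xa_x$ one site at a time, compute $\zeta$ by Lemma \ref{l_table}, and
return $a=\ln(\zeta)-\sum_xa_x$, with $\ln(\zeta)$ read from the table.
\end{proof}

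For comparison, consider a cube of dimension $d\geq3$ and fixed $q$. Nested
dissection with classical matrix multiplication takes of the order of
$n^{3(d-1)/d}$ operations and stores of the order of $n^{2(d-1)/d}$ numbers
\cite{LipRT79}. On a four-dimensional space-time lattice these are $n^{9/4}$
and $n^{3/2}$. If $\kappa$ is bounded too, Theorem \ref{t_alg} reduces them to
$n$ and $1$, up to powers of $\ln(n/\epsilon)$.

This comparison is asymptotic. The exponent $C$ is large, and we have not
analyzed rounding errors. For $d\geq3$ the algorithm contains the finite tables
of Lemma \ref{l_table}, whose existence we have proved but which we have not
written down. The tables are not needed for $d\leq2$, or for computing
$\det(M)^{k!}$.

\begin{thebibliography}{99}\small
\bibitem{AbaW00} A.~G. Abanov and P.~B. Wiegmann, Theta-terms in nonlinear
sigma-models, Nuclear Phys. B, 570 (2000), pp.~685--698.
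\bibitem{AmiL50} S.~A. Amitsur and J.~Levitzki, Minimal identities for
algebras, Proc. Amer. Math. Soc., 1 (1950), pp.~449--463.
\bibitem{Ati67} M.~F. Atiyah, $K$-Theory, Benjamin, New York, 1967.
\bibitem{AtiBS64} M.~F. Atiyah, R.~Bott, and A.~Shapiro, Clifford modules,
Topology, 3, suppl.~1 (1964), pp.~3--38.
\bibitem{BenR07} M.~Benzi and N.~Razouk, Decay bounds and $O(n)$ algorithms for
approximating functions of sparse matrices, Electron. Trans. Numer. Anal., 28
(2007), pp.~16--39.
\bibitem{Bot58} R.~Bott, The space of loops on a Lie group, Michigan Math. J.,
5 (1958), pp.~35--61.
\bibitem{Bot59} R.~Bott, The stable homotopy of the classical groups, Ann. of
Math., 70 (1959), pp.~313--337.
\bibitem{BotS78} R.~Bott and R.~Seeley, Some remarks on the paper of Callias,
Comm. Math. Phys., 62 (1978), pp.~235--245.
\bibitem{DemMS84} S.~Demko, W.~F. Moss, and P.~W. Smith, Decay rates for
inverses of band matrices, Math. Comp., 43 (1984), pp.~491--499.
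\bibitem{Don96} S.~K. Donaldson, Symplectic submanifolds and almost-complex
geometry, J. Differential Geom., 44 (1996), pp.~666--705.
\bibitem{Eil44} S.~Eilenberg, Singular homology theory, Ann. of Math., 45
(1944), pp.~407--447.
\bibitem{EliN84} S.~Elitzur and V.~P. Nair, Non-perturbative anomalies in
higher dimensions, Nuclear Phys. B, 243 (1984), pp.~205--211.
\bibitem{Fen25} Y.~Feng et al., Anyonic membranes and Pontryagin statistics,
preprint, 2025.
\bibitem{HanMAS} I.~Han, D.~Malioutov, H.~Avron, and J.~Shin, Approximating the
spectral sums of large-scale matrices using Chebyshev approximations,
arXiv:1606.00942, 2016.
\bibitem{IpsL11} I.~C.~F. Ipsen and D.~J. Lee, Determinant approximations,
arXiv:1105.0437, 2011.
\bibitem{Kit06} A.~Kitaev, Anyons in an exactly solved model and beyond, Ann.
Physics, 321 (2006), pp.~2--111.
\bibitem{KobLXHC} R.~Kobayashi, Y.~Li, H.~Xue, P.-S. Hsin, and Y.-A. Chen,
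Generalized statistics on lattices, preprint, 2024.
\bibitem{LeeI03} D.~J. Lee and I.~C.~F. Ipsen, Zone determinant expansions for
nuclear lattice simulations, Phys. Rev. C, 68 (2003), 064003.
\bibitem{LevW03} M.~Levin and X.-G. Wen, Fermions, strings, and gauge fields in
lattice spin models, Phys. Rev. B, 67 (2003), 245316.
\bibitem{LipRT79} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan, Generalized
nested dissection, SIAM J. Numer. Anal., 16 (1979), pp.~346--358.
\bibitem{LorS17} T.~A. Loring and H.~Schulz-Baldes, Finite volume calculation
of $K$-theory invariants, New York J. Math., 23 (2017), pp.~1111--1140.
\bibitem{Ost26} J.~Ostmeyer, Stable and efficient algorithms for the fermion
determinant, arXiv:2604.02130, 2026.
\bibitem{Pol13} G.~P\'olya, Aufgabe 424, Arch. Math. Phys., 20 (1913), p.~271.
\bibitem{Reu02} A.~Reusken, Approximation of the determinant of large sparse
symmetric positive definite matrices, SIAM J. Matrix Anal. Appl., 23 (2002),
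pp.~799--818.
\bibitem{Sul74} D.~Sullivan, Genetics of homotopy theory and the Adams
conjecture, Ann. of Math., 100 (1974), pp.~1--79.
\bibitem{Tho83} D.~J. Thouless, Quantization of particle transport, Phys. Rev.
B, 27 (1983), pp.~6083--6087.
\bibitem{Wei94} C.~A. Weibel, An Introduction to Homological Algebra, Cambridge
University Press, 1994.
\bibitem{Wit83} E.~Witten, Global aspects of current algebra, Nuclear Phys. B,
223 (1983), pp.~422--432.
\bibitem{Yam21} M.~Yamashita, A lattice version of the Atiyah--Singer index
theorem, Comm. Math. Phys., 385 (2021), pp.~495--520.
\end{thebibliography}

\end{document}
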